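\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\la{\langle}
\def\ra{\rangle}
\def\co{\operatorname{co}}
\def\cco{\overline{\operatorname{co}}\,}
\def\bd{\operatorname{bd}}
\def\inte{\operatorname{int}}
\def\supp{\operatorname{supp}}
\def\qed{\hfill$\square$\medskip}

\begin{document}

\begin{center}
\textbf{CONTINUOUS FIELDS OF DIRECTIONS FOR MINIMAL TIME PROBLEMS\\ AND A RELAXATION THEOREM FOR CONTINUOUS FEEDBACK}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

{\small \textbf{Abstract.} A directional minimal time function measures the time needed to reach a target along one fixed direction. We let the direction depend continuously on the position while it stays in a prescribed nonconvex set. Our main theorem concerns systems $\dot x=f(x,u)$ in which each path component of the controls with nonzero velocity produces velocities spanning at least three dimensions. A nonvanishing continuous field of convexified velocities can then be imitated by an ordinary continuous static feedback, provided that it is homotopic to one through such fields. For these systems we obtain a necessary and sufficient condition for stabilization, with a smooth Lyapunov function, by feedback continuous off the target. In $\R^m$ with $m\ge3$, we also construct almost time optimal fields of directions for unbounded convex targets. Finally, we determine which path connected sets of directions can contain an inward field of a smooth compact target, after a small deformation of the target.}

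\medskip
\noindent{\bf Key words.} Directional minimal time functions, continuous feedback, relaxation, control Lyapunov functions, convex integration.

\section{Introduction and Preliminaries}

For a nonempty closed set $\Omega\subseteq\R^m$ and a vector $v\ne0$, Nam and Z\u{a}linescu \cite{nz} studied the directional minimal time function
\begin{equation}\label{T}
T_v(x;\Omega):=\inf\{t\ge0\mid x+tv\in\Omega\}.
\end{equation}
By \cite[Theorem 4.7(1)]{nz}, it is Lipschitz around $\bar x\in\Omega$ exactly when $\la x^*,v\ra<0$ for every nonzero limiting normal $x^*$ to $\Omega$ at $\bar x$. At a smooth boundary point this says that $v$ points strictly inward. No single direction does so along the whole boundary of a compact target, so the direction has to vary with the position.

Suppose that it must stay in a given set $\Gamma$. What can a \emph{continuous} field of directions $v(x)\in\Gamma$ achieve? If $\Gamma$ is convex, local choices can be glued by a partition of unity. Otherwise gluing only produces a field in $\co\Gamma$. The same difficulty arises for every control system $\dot x=f(x,u)$ with nonconvex velocity sets.

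The known remedies change the class of controls. The Filippov--Wa\.zewski theorem \cite{ac} approximates convexified trajectories by open loop controls. Artstein \cite{art} showed that a smooth control Lyapunov function gives a relaxed stabilizing feedback, and an ordinary continuous one for control affine systems. For general systems a continuous feedback may not exist \cite{ss}, and one uses time-varying feedback \cite{cr} or discontinuous feedback \cite{ab,clss}. For continuous static feedback there are topological necessary conditions \cite{br,cor,kz,kk}.

We show that, when the velocity sets are not planar in the sense of (H) below, the only obstruction to replacing a convexified field by an ordinary continuous feedback is one of homotopy. We know of no earlier result of this kind. The precise statements are as follows.

\begin{itemize}
\item Under (H), a nonvanishing convexified field that is homotopic, through such fields, to the field of a feedback is imitated on compact sets by a continuous feedback, up to small changes of space and time (Theorem \ref{relax}). Its strict Lyapunov inequalities are inherited globally, after a small change of the Lyapunov function (Theorem \ref{global}).
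\item Under (H), this gives a necessary and sufficient condition for stabilization. Suppose also that at each state the controls with nonzero velocity form a path connected set and their velocities surround $0$. Then the classical degree condition for stabilizing the origin is sufficient (Theorem \ref{stab}).
\item Let $m\ge3$, and let $\Gamma\subseteq\R^m\setminus\{0\}$ be compact and path connected with $0\in\inte\co\Gamma$. Every unbounded closed convex target is reached by a continuous field in $\Gamma$ within a factor $1+\varepsilon$ of the minimal time for $\co\Gamma$ (Theorem \ref{time}).
\item Let $m\ge3$, and let $\Gamma$ be a path connected proper subset of the unit sphere. A smooth compact target has a continuous inward field in $\Gamma$, after a small deformation, exactly when $\Gamma$ lies in no closed hemisphere and each boundary component encloses a region of Euler characteristic zero (Theorem \ref{range}).
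\end{itemize}

The work closest to the last result is that of Ball and Zarnescu \cite{bz}. They proved that continuous inward fields cover the sphere when the Euler characteristic is nonzero \cite[Theorem 6.1]{bz}. Using an observation of Lackenby, they also found inward fields on a standard solid torus with values near a great circle \cite[Proposition 6.1]{bz}. Related questions on the normal field itself were studied by Ghomi \cite{gh1,gh2}.

The oscillation used in Proposition \ref{attach} is a form of Gromov's convex integration \cite{gr,em}, and iterated convex hulls are familiar in that theory \cite{sp}. A single oscillation only averages velocities that can be joined inside one open half-space. The main new step, Lemma \ref{link}, shows that in three or more dimensions iteration removes this restriction. It was suggested by the filling of horns in simplicial homotopy theory.

\medskip
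We now fix the setting. Let $X\subseteq\R^m$ be open, let $U$ be a topological space, and let $f\colon X\times U\to\R^m$ be continuous. A \emph{field} is a continuous map $X\to\R^m$. A \emph{feedback} is a continuous map $u\colon X\to U$, and its field is $x\mapsto f(x,u(x))$. Our standing assumption is the following.
\begin{itemize}
\item[(H)] For every $x\in X$ and every path component $U'$ of $\{u\in U\mid f(x,u)\ne0\}$, the linear span of $f(x,U')$ has dimension at least three.
\end{itemize}

\begin{Definition}\label{formal}
A \emph{formal feedback} is a pair $(k,W)$, where $k$ is a feedback and $W\colon X\times[0,1]\to\R^m\setminus\{0\}$ is continuous, such that
\[
W(x,0)=f(x,k(x)),\qquad W(x,t)\in\cco f(x,U_x)\quad\mbox{for all }x,t.
\]
Here $U_x$ is the path component of $k(x)$ in $\{u\mid f(x,u)\neq0\}$. We call $W(\cdot,1)$ the \emph{end field}. The formal feedback is \emph{stationary at} $x$ if $W(x,\cdot)$ is constant.
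\end{Definition}

Section 2 introduces the notion of approximation and the basic oscillation. Section 3 proves the relaxation theorems. Sections 4 and 5 apply them to stabilization and to minimal time functions.

\section{General Properties}

Throughout this section, $K$ is a fixed compact subset of $X$.

\begin{Definition}\label{track}
A field $v$ \emph{tracks} a field $w$ with accuracy $\varepsilon>0$ if there are a $C^\infty$ diffeomorphism $\Phi$ of $\R^m$ and a function $\vartheta\in C^\infty(\R^m)$ with the following properties. Outside $K$ we have $\Phi=\mathrm{id}$, $\vartheta=0$ and $v=w$. On $K$ the function $c(x):=1+\la\nabla\vartheta(x),v(x)\ra$ is positive, and
\begin{equation}\label{tr}
\|\Phi(x)-x\|<\varepsilon,\qquad|\vartheta(x)|<\varepsilon,\qquad
\Big\|\frac{D\Phi(x)v(x)}{c(x)}-w(x)\Big\|<\varepsilon .
\end{equation}
\end{Definition}

If $x(t)$ is a trajectory of $v$, then in the new time $t+\vartheta(x(t))$ the point $\Phi(x(t))$ moves with a velocity $\varepsilon$-close to $w(x(t))$. Note that $\Phi(K)=K$.

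\begin{Lemma}\label{basic}
{\rm(1)} Suppose that $v_1$ tracks $w$ with accuracy $\varepsilon$. Then there is $\delta>0$ such that every field which tracks $v_1$ with accuracy $\delta$ tracks $w$ with accuracy $2\varepsilon$.

{\rm(2)} Let $V\in C^1(X)$ and $r\in\R$ satisfy $\la\nabla V,w\ra<-r$ on $X$, and let $\delta>0$. If $v$ tracks $w$ with small enough accuracy, then $\widetilde V:=V\circ\Phi+r\vartheta$ satisfies $|\widetilde V-V|<\delta$ and $\la\nabla\widetilde V,v\ra<-r$ on $X$.
\end{Lemma}
Proof: (1) Let $(\Phi_1,\vartheta_1,c_1)$ belong to $v_1$. Let $v_2$ track $v_1$ with accuracy $\delta$ through $(\Phi_2,\vartheta_2,c_2)$, so that $D\Phi_2v_2=c_2(v_1+e)$ with $\|e\|<\delta$. Put $\Phi:=\Phi_1\circ\Phi_2$ and $\vartheta:=\vartheta_2+\vartheta_1\circ\Phi_2$. As $\delta\to0$, we have, uniformly on $K$,
\[
D\Phi\,v_2=c_2\big(D\Phi_1v_1+o(1)\big),\qquad 1+\la\nabla\vartheta,v_2\ra=c_2\big(c_1+o(1)\big).
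\]
Since $c_1$ has a positive minimum on $K$, the claim follows.

(2) Nothing changes outside $K$. On $K$, write $D\Phi\,v=c(w+e)$. Then
\[
\la\nabla\widetilde V,v\ra+r=c\,\big(\la\nabla V\circ\Phi,\,w+e\ra+r\big).
\]
By compactness this is negative, and $|\widetilde V-V|<\delta$, when the accuracy is small. \qed

For a family $\mathcal S$ of fields, let $\overline{\mathcal S}$ be the set of fields that are tracked with every accuracy by members of $\mathcal S$. By Lemma \ref{basic}(1), a field tracked with every accuracy by members of $\overline{\mathcal S}$ belongs to $\overline{\mathcal S}$.

A \emph{network} is a pair $(S,g)$, where $S$ is a finite connected graph, regarded as a topological space, and $g\colon X\times S\to\R^m\setminus\{0\}$ is continuous. It is \emph{admissible} for $\mathcal S$ if the field $x\mapsto g(x,\varphi(x))$ belongs to $\overline{\mathcal S}$ for every continuous $\varphi\colon X\to S$.

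We enlarge networks in two ways. Let $\gamma\colon[0,1]\to S$ be a path from $a$ to $b$. Let $\zeta\colon X\to[0,1]$ be continuous with support in $\inte K$. Suppose that some linear form $\ell$ satisfies
\begin{equation}\label{half}
\ell\big(g(x,\gamma(s))\big)>0\quad\mbox{for all }x\in\supp\zeta,\ s\in[0,1].
\end{equation}
\begin{itemize}
\item[(A)] If $a\ne b$, join $a$ to $b$ by a new arc $[0,1]$, on which
\[
g(x,t):=(1-\zeta(x))\,g(x,\gamma(t))+\zeta(x)\big((1-t)g(x,a)+t\,g(x,b)\big).
\]
\item[(B)] Attach a new arc $[0,1]$ at $a$ by its end $0$, leave its other end free, and put
\[
g(x,t):=(1-t\zeta(x))\,g(x,a)+t\zeta(x)\,g(x,b).
\]
\end{itemize}
By (\ref{half}), the new values are nonzero. An \emph{extension} of $(S,g)$ is a network obtained by finitely many such operations. The operations that produce one extension can also be performed on any other. Hence finitely many extensions always lie in a common one.

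\begin{Proposition}\label{attach}
Every extension of an admissible network is admissible.
\end{Proposition}
Proof: It suffices to treat one operation, which produces a graph $S'$. Let $\varphi\colon X\to S'$ be continuous, and put $w(x):=g(x,\varphi(x))$. We show that $w$ is tracked with every accuracy by fields $g(x,\psi(x))$ with $\psi\colon X\to S$ continuous.

Retract $S'$ onto $S$ by sending the point $t$ of the new arc to $\gamma(t)$ in case (A), and to $a$ in case (B). Let $\varphi_0$ be $\varphi$ followed by this retraction. Let $D$ be the compact set of all $x\in\supp\zeta$ for which $\varphi(x)$ lies in the closed new arc. Outside $D$ we have $w(x)=g(x,\varphi_0(x))$. On $D$ we have
\[
w(x)=\int g(x,\gamma(s))\,d\mu_x(s),
\]
where the probability measure $\mu_x$ on $[0,1]$ is read off from (A) or (B) and depends weakly continuously on $x$. If $x\in\bd D$, then either $\zeta(x)=0$ or $\varphi(x)$ is a point of attachment. In both cases $\mu_x$ is a unit mass at a point $s$ with $\gamma(s)=\varphi_0(x)$.

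For $x\in D$, define a vector in $\R^m\times\R$ and a probability measure by
\[
G(x,s):=\frac{\big(g(x,\gamma(s)),1\big)}{\ell\big(g(x,\gamma(s))\big)},\qquad
d\nu_x(s):=\frac{\ell\big(g(x,\gamma(s))\big)}{\ell(w(x))}\,d\mu_x(s).
\]
Then $\int G(x,s)\,d\nu_x(s)=(w(x),1)/\ell(w(x))$.

Fix $\delta>0$. The quantile function of $\nu_x$ depends continuously on $x\in D$ in $L^1(0,1)$. Extend it periodically, mollify it, and call the result $\sigma(x,\cdot)$. The map $\sigma\colon D\times\R\to[0,1]$ is continuous and $1$-periodic in its second variable. It is constant in that variable when $\mu_x$ is a unit mass. Mollification converges uniformly on compact subsets of $L^1$, so we can arrange that
\begin{equation}\label{mean}
M(x):=\int_0^1G(x,\sigma(x,\tau))\,d\tau\quad\mbox{is $\delta$-close to}\quad\frac{(w(x),1)}{\ell(w(x))}\quad\mbox{on }D.
\end{equation}

Put $R(x,\tau):=M(x)-G(x,\sigma(x,\tau))$ for $x\in D$, and $R(x,\tau):=0$ for all other $x\in\R^m$. This map is continuous, because it vanishes for $x\in\bd D$. It is periodic with mean zero in $\tau$, and it takes values in $\ker\ell\times\R$. By mollification we find a smooth $\widetilde R$ with the same properties, supported in $K\times\R$, such that $\|\widetilde R-R\|<\delta$. Its primitive
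\[
(\Xi,\Theta)(x,\tau):=\int_0^\tau\widetilde R(x,\tau')\,d\tau'
\]
is periodic in $\tau$. For large $n$, define
\[
\Phi(x):=x+\tfrac1n\Xi(x,n\ell(x)),\qquad\vartheta(x):=\tfrac1n\Theta(x,n\ell(x)).
\]
Let $\psi(x):=\gamma(\sigma(x,n\ell(x)))$ on $D$ and $\psi:=\varphi_0$ outside $D$. Then $\psi$ is continuous. Put $v(x):=g(x,\psi(x))$.

The map $\Phi$ preserves every hyperplane $\{\ell=\mathrm{const}\}$. On each of them it differs from the identity by a map with Lipschitz constant $O(1/n)$. So $\Phi$ is bijective and has invertible derivative for large $n$, and it is a diffeomorphism. The functions $\Phi-\mathrm{id}$ and $\vartheta$ are $O(1/n)$ and vanish outside $K$. Moreover, on $K$,
\[
\big(D\Phi\,v,\ 1+\la\nabla\vartheta,v\ra\big)=(v,1)+\ell(v)\,\widetilde R(x,n\ell(x))+O(1/n).
\]
On $K\setminus D$ we have $v=w$ and $\|\widetilde R\|<\delta$, so the right side is $(w,1)+O(\delta)+O(1/n)$. On $D$ we have $(v,1)=\ell(v)\,G(x,\sigma(x,n\ell(x)))$. By (\ref{mean}), the right side is then
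\[
\frac{\ell(v)}{\ell(w)}\,(w,1)+O(\delta)+O(1/n).
\]
The factor $\ell(v)/\ell(w)$ stays between two positive constants by (\ref{half}). These constants, and those in $O(\delta)$, do not depend on $\delta$ or $n$. Choosing first $\delta$ and then $n$, we obtain (\ref{tr}) with any prescribed accuracy. \qed

\section{Relaxation of Continuous Feedback}

The next lemma is the only place where the dimension three is needed. The compact set $K$ is still fixed.

\begin{Lemma}\label{link}
Let $(S,g)$ be a network and let $y\in\inte K$. Suppose that $g(y,S)$ spans a space of dimension at least three. For a point $a$ of an extension, write $\hat a:=g(y,a)$ and call $\hat a$ its value.

{\rm(1)} If $0\notin[\hat a,\hat b]$, then in some extension $a$ and $b$ are joined by a path whose values lie in the segment $[\hat a,\hat b]$.

{\rm(2)} Every point of $\co g(y,S)$ is a limit of values of points of extensions.
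\end{Lemma}
Proof: Write $a\sim b$ if $0\notin[\hat a,\hat b]$ and the conclusion of (1) holds. We use three rules.

\emph{Rule 1. If $a$ and $b$ are joined by a path whose values lie in a compact convex set not containing $0$, then $a\sim b$.} Indeed, some linear form is positive on that set. If $a\ne b$, apply (A) with $\zeta(y)=1$ and with $\supp\zeta$ so small that (\ref{half}) holds.

\emph{Rule 2. If $a\sim b$, then every point of $[\hat a,\hat b]$ is the value of a point $c$ with $a\sim c\sim b$.} Indeed, the values along the joining path cover the segment, and Rule 1 applies to the two parts of the path.

\emph{Rule 3. If $p\sim z$ and $p\sim q$, and if $\hat z\notin\operatorname{span}\{\hat p,\hat q\}$, then $z\sim q$.} Indeed, $0\notin[\hat p,\hat q]$, and hence $0\notin\co\{\hat z,\hat p,\hat q\}$. So Rule 1 applies.

(1) Replacing $S$ by an extension, we may assume that $a,b\in S$. Cut paths in $S$ into short pieces and use Rule 1. This gives a finite set $Q\subseteq S$ that contains $a$ and $b$, is connected for the relation $\sim$, and has values spanning a space of dimension at least three.

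Since the values do not all lie on one line, there are $p\sim q$ in $Q$ whose values span a plane $\Pi$. Follow a $\sim$-chain in $Q$ from $q$ until it first reaches a point $z_0$ with $\hat z_0\notin\Pi$. Applying Rule 3 backward along the chain, we get $z_0\sim q$.

By Rule 2, every point of $[\hat p,\hat q]$ is the value of some $c\sim q$, and $z_0\sim c$ by Rule 3. By Rule 2 again, every point of the triangle $\co\{\hat p,\hat q,\hat z_0\}$ is the value of a point $z\sim z_0$. The vertices of this triangle are linearly independent, so finitely many linear subspaces of dimension at most two cannot cover it. We can therefore choose $z\sim z_0$ such that
\[
\hat z\notin\operatorname{span}\{\hat q_1,\hat q_2\}\quad\mbox{for all }q_1,q_2\in Q.
\]
As $Q$ is connected, Rule 3 gives $z\sim q_1$ for every $q_1\in Q$. In particular, $a\sim z\sim b$. Since $\hat z\notin\operatorname{span}\{\hat a,\hat b\}$ and $0\notin[\hat a,\hat b]$, we have $0\notin\co\{\hat a,\hat z,\hat b\}$. Rule 1 gives $a\sim b$.

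(2) Let $A$ be the set of all values of points of extensions. By (1) and Rule 2, $A$ contains every segment that joins two of its points and misses $0$. Suppose that $\hat a,\hat b\in A$ and $0\in[\hat a,\hat b]$. Choose $\hat c\in A$ off the line through $\hat a$ and $\hat b$. For $0<t<1$, the point $\hat b+t(\hat c-\hat b)$ belongs to $A$ and lies off that line. So the segment from $\hat a$ to this point lies in $A$. Letting $t\to0$, we see that $[\hat a,\hat b]$ lies in the closure of $A$. This closure is therefore convex. \qed

The following relative statement contains both relaxation theorems. It turns a formal feedback into an ordinary one on the set where $\chi=0$.

\begin{Proposition}\label{main}
Assume {\rm(H)}. Let $(k,W)$ be a formal feedback, let $\chi\colon X\to[0,1]$ be continuous, and let $K_0\subseteq\inte K$ be compact. Suppose that $W(x,\cdot)$ is constant on $[\chi(x),1]$ for every $x\notin K_0$.

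Then for every $\varepsilon>0$ there is a formal feedback $(u,\widetilde W)$ such that $u=k$ outside $K$, $(u,\widetilde W)$ is stationary wherever $\chi=0$, and $\widetilde W(\cdot,1)$ tracks $W(\cdot,1)$ with accuracy $\varepsilon$.
\end{Proposition}
Proof: Consider the pairs of continuous maps $u\colon X\to U$ and $\omega\colon X\to[0,1]$ such that
\begin{equation}\label{pairs}
\begin{gathered}
u(x)\in U_x,\qquad \omega\le\chi,\qquad u(x)=k(x)\ \mbox{ if }\omega(x)>0,\\
(u,\omega)=(k,\chi)\ \mbox{ outside }K.
\end{gathered}
\end{equation}
For such a pair put
\[
\widetilde W(x,t):=f(x,u(x))+W(x,t\omega(x))-W(x,0).
\]
This equals $W(x,t\omega(x))$ when $u(x)=k(x)$, and it equals $f(x,u(x))$ when $\omega(x)=0$. So $(u,\widetilde W)$ is a formal feedback, stationary wherever $\chi=0$. Let $\mathcal S$ be the family of the resulting end fields. We must show that $w:=W(\cdot,1)$ belongs to $\overline{\mathcal S}$.

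Let $\kappa>0$ be the minimum of $\|W\|$ on $K\times[0,1]$, and fix $0<\eta<\kappa/3$.

\emph{Step 1: the initial network.} Choose a continuous $\zeta_0\colon X\to[0,1]$, supported in $\inte K$ and equal to $1$ on a neighborhood $X_0$ of $K_0$.

Let $y\in K_0$. By (H) and Definition \ref{formal}, there is a finite set $F\subseteq U_y$ such that, at $x=y$,
\begin{equation}\label{rich}
\dim\operatorname{span}f(x,F)\ge3,\qquad\operatorname{dist}\big(W(x,t),\co f(x,F)\big)<\eta\quad\mbox{for all }t.
\end{equation}
These properties persist for $x$ near $y$.

For each $u_0\in F$, choose a path in $U_y$ from $k(y)$ to $u_0$. For $x$ near $y$, let $\gamma_x\colon[0,1]\to U$ first run through $k((1-s)x+sy)$, $0\le s\le1$, and then follow that path. By compactness, $f(x,\gamma_x(s))\ne0$ for all $s$ and all $x$ in a small ball $B\subseteq X_0$ centered at $y$. Take a continuous $\zeta\colon X\to[0,1]$ with compact support in $\inte B$ and equal to $1$ near $y$. Put $p(x,s):=\gamma_x(s\zeta(x))$ for $x\in B$, and $p(x,s):=k(x)$ otherwise. Then $p$ is continuous, $p(x,s)\in U_x$, $p(x,0)=k(x)$, and $p(x,1)=u_0$ near $y$.

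By compactness of $K_0$, we obtain finitely many such maps $p_1,\dots,p_N$ for which (\ref{rich}) holds at every $x\in K_0$ with $F=\{p_1(x,1),\dots,p_N(x,1)\}$.

Let $S$ be the tree formed by a stem $[0,1]$ and $N$ arms $[0,1]$, each arm being attached by its end $0$ to the end $1$ of the stem. To $x\in X$ and a point $s$ of $S$ assign the pair
\[
(u,\omega):=\begin{cases}\big(k(x),\ \chi(x)(1-s\zeta_0(x))\big)&\mbox{on the stem},\\ \big(p_i(x,s),\ \chi(x)(1-\zeta_0(x))\big)&\mbox{on the $i$th arm}.\end{cases}
\]
Put $g(x,s):=f(x,u)+W(x,\omega)-W(x,0)$. Every continuous $\varphi\colon X\to S$ gives a pair satisfying (\ref{pairs}). So $(S,g)$ is a network, and it is admissible for $\mathcal S$. For $x\in K_0$, the set $g(x,S)$ contains all the vectors $f(x,p_i(x,1))$. For $x\notin K$ it is $\{w(x)\}$, and this remains true in every extension.

\emph{Step 2: following the homotopy.} Put $w_t(x):=W\big(x,\chi(x)+t(1-\chi(x))\big)$. Then $w_1=w$, and $w_t(x)$ does not depend on $t$ when $x\notin K_0$. Choose $0=t_0<\dots<t_n=1$ with $\|w_{t_{j+1}}-w_{t_j}\|<\eta$ on $X$. We claim that for each $j$ some extension contains a point $a_j$ with
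\begin{equation}\label{ind}
\|g(x,a_j)-w_{t_j}(x)\|<\eta\quad\mbox{for all }x\in X.
\end{equation}
For $j=0$, take the end $0$ of the stem. Suppose that $a_j$ has been found, and write $h:=w_{t_{j+1}}$. Then $\|g(\cdot,a_j)-h\|<2\eta$ on $X$.

Let $y\in K_0$. By (\ref{rich}) and Lemma \ref{link}(2), some extension contains a point $b_y$ with $\|g(y,b_y)-h(y)\|<\eta$. The open ball of radius $2\eta$ about $h(y)$ misses $0$ and contains both $g(y,a_j)$ and $g(y,b_y)$. By Lemma \ref{link}(1), in a further extension there is a path $\gamma_y$ from $a_j$ to $b_y$ whose values at $y$ stay in this ball. Choose an open ball $B_y\subseteq\inte K$ about $y$ on which
\begin{equation}\label{loc}
\|g(x,b_y)-h(x)\|<\eta,\quad\|g(x,\gamma_y(s))-h(x)\|<2\eta\ \ (0\le s\le1),\quad\|h(x)-h(y)\|<\eta.
\end{equation}
By compactness, there are $y_1,\dots,y_l\in K_0$ and continuous functions $\zeta_i\colon X\to[0,1]$ with compact support in $B_{y_i}$ such that at each point of $K_0$ some $\zeta_i$ equals $1$. Pass to a common extension for $y_1,\dots,y_l$.

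Put $a^0:=a_j$. For $i=1,\dots,l$, apply operation (B) with $a=a^{i-1}$, $b=b_{y_i}$ and $\zeta=\zeta_i$, and let $a^i$ be the free end of the new arc. As the path, use the one that runs back to $a_j$ along the $i-1$ arcs just attached and then follows $\gamma_{y_i}$.

We check (\ref{half}). At any $x$, the values on the arcs just attached are convex combinations of $g(x,a_j)$ and of vectors $g(x,b_{y_{i'}})$ with $x\in B_{y_{i'}}$. They are therefore $2\eta$-close to $h(x)$. By (\ref{loc}), for $x\in B_{y_i}$ all values along the path are $3\eta$-close to $h(y_i)$. Since $3\eta<\kappa\le\|h(y_i)\|$, condition (\ref{half}) holds with $\ell=\la h(y_i),\cdot\ra$.

Put $a_{j+1}:=a^l$. In the convex combination that gives $g(x,a_{j+1})$, the vector $g(x,a_j)$ has weight $\prod_i(1-\zeta_i(x))$. If $x\in K_0$, this weight is zero. If $x\notin K_0$, then $h(x)=w_{t_j}(x)$, so $g(x,a_j)$ is $\eta$-close to $h(x)$. In both cases (\ref{loc}) gives (\ref{ind}) for $j+1$.

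By Proposition \ref{attach}, the field $g(\cdot,a_n)$ belongs to $\overline{\mathcal S}$. It tracks $w$ with accuracy $\eta$, through $\Phi=\mathrm{id}$ and $\vartheta=0$. Since $\eta$ is arbitrarily small, $w\in\overline{\mathcal S}$. \qed

\begin{Theorem}\label{relax}
Assume {\rm(H)}, and let $w$ be the end field of a formal feedback. Let $E\subseteq X$ be compact and let $\varepsilon>0$. Then there are a feedback $u$ with field $v$, a $C^\infty$ diffeomorphism $\Phi$ of $\R^m$, and a function $\vartheta\in C^\infty(\R^m)$ with the following properties. The maps $\Phi-\mathrm{id}$ and $\vartheta$ have compact support in $X$ and are smaller than $\varepsilon$ in norm. On $E$ we have $1+\la\nabla\vartheta,v\ra>0$ and
\[
\Big\|\frac{D\Phi\,v}{1+\la\nabla\vartheta,v\ra}-w\Big\|<\varepsilon.
\]
\end{Theorem}
Proof: Apply Proposition \ref{main} with $\chi=0$ on $E$ and $\chi=1$ outside a compact set $K_0\subseteq X$, taking for $K$ a compact neighborhood of $K_0$ in $X$. On $E$, the new end field is the field of $u$. \qed

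If $w$ is Lipschitz, Gronwall's inequality now shows that the trajectories of $v$ are uniformly close to those of $w$ on bounded time intervals, as long as they stay in $E$.

\begin{Theorem}\label{global}
Assume {\rm(H)}, and let $w$ be the end field of a formal feedback. Let $V\in C^1(X)$ and $r\in\R$ satisfy
\[
\la\nabla V(x),w(x)\ra<-r\quad\mbox{for all }x\in X.
\]
Then for every continuous $\varepsilon\colon X\to(0,\infty)$ there are a feedback $u$ and a function $\widetilde V\in C^1(X)$ such that
\[
|\widetilde V(x)-V(x)|<\varepsilon(x),\qquad\la\nabla\widetilde V(x),f(x,u(x))\ra<-r\quad\mbox{for all }x\in X.
\]
If $V$ is of class $C^\infty$, then so is $\widetilde V$.
\end{Theorem}
Proof: Exhaust $X$ by compact sets with $E_n\subseteq\inte E_{n+1}$ and $E_{-1}=E_0=\emptyset$. We construct formal feedbacks $(k_n,W_n)$, stationary on $E_n$, and functions $V_n$ with $\la\nabla V_n,W_n(\cdot,1)\ra<-r$ on $X$. The data of the theorem serve for $n=0$.

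Given them for $n$, choose $\chi$ equal to $0$ on $E_{n+1}$ and to $1$ outside $E_{n+2}$. Proposition \ref{main} applies with
\[
K_0=E_{n+2}\setminus\inte E_n,\qquad K=E_{n+3}\setminus\inte E_{n-1}.
\]
Together with Lemma \ref{basic}(2), it gives $(k_{n+1},W_{n+1})$ and $V_{n+1}$, with $|V_{n+1}-V_n|<2^{-n-1}\varepsilon$ on $X$. On $\inte E_{n-1}$ we have $k_{n+1}=k_n$ and $V_{n+1}=V_n$.

Both sequences are therefore eventually constant near each point. Their limits $u$ and $\widetilde V$ have the required properties, because $W_n(x,1)=f(x,k_n(x))$ for $x\in E_n$. \qed

\begin{Remark}{\rm
The feedbacks constructed above oscillate rapidly, and we obtain no bound on their modulus of continuity. We make no claim about systems that violate (H), in particular about planar systems.}
\end{Remark}

\section{Applications to stabilization}

Let $\Omega$ be nonempty and compact, and let $X=\R^m\setminus\Omega$. Call $V\in C^\infty(X)$ \emph{proper} if $V>0$, $V(x)\to0$ as $\operatorname{dist}(x,\Omega)\to0$, and $V(x)\to\infty$ as $\|x\|\to\infty$. A proper $V$ is a \emph{Lyapunov function} of a field $w$ if $\la\nabla V,w\ra<0$ on $X$. It is a \emph{control Lyapunov function} if $\inf_u\la\nabla V(x),f(x,u)\ra<0$ for every $x\in X$.

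We call a feedback \emph{stabilizing} if its field has a Lyapunov function. Its trajectories then stay near $\Omega$ if they start near $\Omega$, and all of them approach $\Omega$ in finite or infinite time. Continuity of the feedback is required only off the target. By Kurzweil's converse theorem \cite{ku}, every feedback that is continuous on $\R^m$ and makes the origin globally asymptotically stable is stabilizing in this sense for $\Omega=\{0\}$.

\begin{Theorem}\label{stab}
Assume {\rm(H)}.

{\rm(1)} A stabilizing feedback exists if and only if the end field of some formal feedback has a Lyapunov function.

{\rm(2)} Suppose that $U$ is path connected and that $0\notin\cco f(x,U)$ for all $x\in X$. Then a stabilizing feedback exists if and only if a control Lyapunov function exists.

{\rm(3)} Let $\Omega=\{0\}$. Suppose that for every $x\ne0$ the set $U_x=\{u\mid f(x,u)\neq0\}$ is path connected and $0\in\inte\co f(x,U_x)$. Then a stabilizing feedback exists if and only if some feedback has a nonvanishing field of degree $(-1)^m$ on the unit sphere.
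\end{Theorem}
Proof: (1) A stabilizing feedback defines a formal feedback that is stationary everywhere. For the converse, apply Theorem \ref{global} with $r=0$ and $\varepsilon=V/2$. The function $\widetilde V$ is again proper.

(2) Necessity is clear. Given a control Lyapunov function $V$, a partition of unity yields a field $w(x)\in\co f(x,U)$ with $\la\nabla V,w\ra<0$. Take a constant feedback $k$, and put $W(x,t):=(1-t)f(x,k)+t\,w(x)$. This homotopy does not vanish, so (1) applies.

(3) Necessity is the classical degree condition \cite{kz}, and we recall the argument. A field with Lyapunov function $V$ is homotopic to $-\nabla V$ through nonvanishing fields. The set $\{0\}\cup\{V\le1\}$ is a compact smooth domain. It is contractible, since the gradient flow deforms it within itself into a small ball. Its Gauss map thus has degree $1$ by Hopf's theorem \cite{mi}. Hence $-\nabla V$ has degree $(-1)^m$ on the unit sphere.

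Conversely, let the field $v_0$ of a feedback $k$ be nonvanishing and have degree $(-1)^m$. Near each point of $X$, the velocities of finitely many controls are nonzero and contain a fixed ball about $0$ in their convex hull. By a partition of unity, there is a continuous $\rho\colon X\to(0,\infty)$ such that $\co f(x,U_x)$ contains the closed ball of radius $\rho(x)$ about $0$.

Deform $v_0$ along straight segments to $\rho\,v_0/\|v_0\|$. By Hopf's degree theorem \cite{mi}, this field can be deformed to $-\rho(x)x/\|x\|$ through fields of length $\rho$. We obtain a formal feedback whose end field has the Lyapunov function $\|x\|$, and (1) applies. \qed

\section{Applications to minimal time functions}

We return to a fixed path connected set $\Gamma\subseteq\R^m\setminus\{0\}$ of velocities, and take $U=\Gamma$ and $f(x,u)=u$. If $m\ge3$ and $0\in\inte\co\Gamma$, then (H) holds.

Let $\Omega$ be nonempty and closed, and let $v$ be a bounded field on $X=\R^m\setminus\Omega$. Define $T_v(x;\Omega)$ as the supremum of the lifespans in $X$ of the maximal forward trajectories of $v$ starting from $x$. A trajectory with finite lifespan converges to a point of $\Omega$. For a constant field, this is the function (\ref{T}). We compare it with the minimal time function of the convexified dynamics $C=\co\Gamma$, namely
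\[
T_C(x;\Omega):=\inf\{t\ge0\mid(x+tC)\cap\Omega\ne\emptyset\}.
\]

\begin{Theorem}\label{time}
Let $m\ge3$, and let $\Gamma\subseteq\R^m\setminus\{0\}$ be compact and path connected, with $0\in\inte C$. Let $\Omega\ne\R^m$ be closed, convex and unbounded. Then for every $\varepsilon>0$ there is a continuous field $v\colon\R^m\setminus\Omega\to\Gamma$ such that
\[
T_C(x;\Omega)\le T_v(x;\Omega)\le(1+\varepsilon)\,T_C(x;\Omega)\quad\mbox{for all }x\notin\Omega.
\]
\end{Theorem}
Proof: The first inequality holds because the average velocity of a trajectory lies in $C$.

Choose $\delta\in(0,1)$ with $(1+\delta)^3\le1+\varepsilon$. Let $C'\subseteq C$ be the sum of $(1+\delta)^{-1}C$ and a small closed ball about $0$. Its gauge $\rho$ is differentiable off the origin. The function
\[
V_0(x):=\min_{y\in\Omega}\rho(y-x)
\]
is convex and positive on $X$, and $V_0\le(1+\delta)T_C$.

Let $x\in X$ and let $y$ attain the minimum. The differentiable function $\rho(y-\cdot)$ touches $V_0$ from above at $x$. So $V_0$ is differentiable at $x$, and by convexity $V_0\in C^1(X)$. Moreover, $z:=(y-x)/\rho(y-x)$ belongs to $C$, and $\la\nabla V_0(x),z\ra=-1$. Put $V:=(1+\delta)V_0$. A partition of unity now gives a field $w\colon X\to C$ with $\la\nabla V,w\ra<-1$.

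Since $\Omega$ is unbounded, it has a nonzero recession direction $e$, which we may take in $C$. Then $V(x+te)\le V(x)$ for $t\ge0$, and so $\la\nabla V,e\ra\le0$. It follows that the segment from $e$ to $w(x)$ misses $0$. The set $C\setminus\{0\}$ is path connected, so $e$ can be joined inside it to a point of $\Gamma$. Thus $w$ is the end field of a formal feedback.

Theorem \ref{global}, with $r=1$ and tolerance $\delta V$, gives a field $v\colon X\to\Gamma$ and a function $\widetilde V$ such that $0<\widetilde V<(1+\delta)V$ and $\la\nabla\widetilde V,v\ra<-1$. Hence $T_v\le\widetilde V\le(1+\delta)^3T_C$. \qed

For bounded targets the degree intervenes. Suppose that $\Gamma$ misses some ray from the origin. Then every field in $\Gamma$ on $\R^m\setminus\{0\}$ has degree zero. By Theorem \ref{stab}(3), none of them is stabilizing for $\Omega=\{0\}$.

Our last result describes the sets of directions that can serve along the boundary of a compact target. A \emph{smooth body} is the closure of a nonempty bounded open set with $C^\infty$ boundary. We say that a smooth body $\Omega$ is \emph{served by} $\Gamma$ if there is a continuous map $v\colon\bd\Omega\to\Gamma$ such that, for every $x\in\bd\Omega$, the function $T_{v(x)}(\cdot;\Omega)$ in (\ref{T}) is Lipschitz around $x$. By \cite[Theorem 4.7(1)]{nz}, this means that
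\begin{equation}\label{in}
\la v(x),n(x)\ra<0\quad\mbox{for all }x\in\bd\Omega,
\end{equation}
where $n$ is the outer unit normal.

\begin{Theorem}\label{range}
Let $m\ge3$, let $\Omega\subseteq\R^m$ be a smooth body, and let $\Gamma$ be a path connected proper subset of the unit sphere. The following are equivalent.

{\rm(1)} Some $C^\infty$ diffeomorphism of $\R^m$ maps $\Omega$ to a body served by $\Gamma$.

{\rm(2)} There are such diffeomorphisms arbitrarily close to the identity in the uniform norm.

{\rm(3)} The set $\Gamma$ lies in no closed hemisphere, and the compact region enclosed by each component of $\bd\Omega$ has Euler characteristic zero.
\end{Theorem}
Proof: We use two theorems of Hopf \cite{mi}. The Gauss map of a closed connected hypersurface has degree equal, up to sign, to the Euler characteristic of the enclosed region. A map from such a hypersurface to the sphere is null-homotopic if and only if its degree is zero.

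Clearly (2) implies (1). Assume (1). Condition (3) is invariant under diffeomorphisms of $\R^m$, so we may suppose that $\Omega$ itself is served by $\Gamma$. Every unit vector $a$ is the outer normal at a point where $\la a,\cdot\ra$ is maximal on $\Omega$. By (\ref{in}), $\Gamma$ is not contained in the hemisphere $\{\la a,\cdot\ra\ge0\}$. Also by (\ref{in}), $-n$ is homotopic to $v$, which is not surjective. So the Gauss map has degree zero on each component, and (3) follows.

Assume (3). Then $\co\Gamma$ contains a closed ball of some radius $\rho>0$ about $0$. Let $X$ be a tubular neighborhood of $\bd\Omega$, and let $V$ be the signed distance to $\bd\Omega$, positive outside $\Omega$. On each component of $X$, the field $w:=-\rho\nabla V$ is homotopic to a constant through fields of length $\rho$. We may take this constant to be $\rho k$ with $k\in\Gamma$, and join $\rho k$ to $k$ by a segment. So $w$ is the end field of a formal feedback.

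Apply Theorem \ref{relax} with a compact neighborhood $E\subseteq X$ of $\bd\Omega$ and a small $\varepsilon$. We obtain $v\colon X\to\Gamma$ and $\Phi$ such that
\[
\la\nabla(V\circ\Phi),v\ra=\la\nabla V\circ\Phi,\,D\Phi\,v\ra<0\quad\mbox{on }E.
\]
The boundary of the smooth body $\Phi^{-1}(\Omega)$ lies in $E$, and $\nabla(V\circ\Phi)$ is an outer normal there. Hence (\ref{in}) holds for this body. Finally, $\Phi^{-1}$ is $\varepsilon$-close to the identity. \qed

\begin{Example}{\rm
Take four unit vectors in $\R^3$ that contain $0$ in the interior of their convex hull. Join them consecutively by three shortest great circle arcs, and let $\Gamma$ be the resulting curve. By Theorem \ref{range}, every smooth solid torus, knotted or not, is served by $\Gamma$ after an arbitrarily small deformation. No smooth body bounded by a surface of another genus is served by $\Gamma$.}
\end{Example}

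\end{document}
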